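\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sl}{S_{loc}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact Stability Criteria for Local Solutions of Generalized Multi-Source Weber Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study when a local solution of the generalized multi-source Weber problem survives all small perturbations of the data. For every strictly convex Minkowski function, possibly nonsmooth and asymmetric, we give a necessary and sufficient condition for the inner semicontinuity of the local solution mapping at a solution with disjoint attraction sets. Without any assumption on the attraction sets, we prove that the condition remains sufficient, and we characterize inner semicontinuity around the given point of the graph. For strictly convex norms, the only obstruction is a cluster of an even number, at least four, of collinear points. When attraction sets overlap, deciding inner semicontinuity at a single point is shown to be NP-hard, already for the Euclidean norm on $\R^5$. We also prove that a norm makes all local solution mappings lower semicontinuous if and only if it is polyhedral.
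\end{abstract}

\section{Introduction}

The Fermat--Torricelli problem asks for a point whose total distance to finitely many data points is least. Its solution set is well understood for norms and for Minkowski functions; see~\cite{DM,JKMR}. For the Euclidean norm, the solution depends continuously on noncollinear data \cite[Theorem~2.6]{Ng}, but it can jump near collinear data~\cite{DK}. In the multi-source Weber problem, several centers are placed and each data point is served by a nearest one. This problem is nonconvex and is usually treated by local methods, so it matters which local solutions persist when the data change.

The version with a Minkowski function $\rho_F$, called the \textit{generalized multi-source Weber problem} (GMWP), was studied in~\cite{LNTV}. Hai, Long, Nam, and Yen \cite[Theorem~5.2]{HLNY} proved that its local solution mapping is inner semicontinuous at every strict local solution. Their geometric criterion \cite[Theorem~5.7]{HLNY}, which extends a Euclidean result of Cuong et al.\ (see \cite[Remark~5.8]{HLNY}), gives inner semicontinuity when $F$ is strictly convex and
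\begin{enumerate}[leftmargin=3.2em]
\item[(H1)] every data point has only one nearest center;
\item[(H2)] no nonempty attraction set is collinear.
\end{enumerate}
The result on strict local solutions is also available for set-valued targets \cite[Proposition~6.7]{LNTT}. More recently, Long and Nam~\cite{LN} obtained error bounds for constrained problems with fixed data, under versions of (H1) and (H2) or under polyhedrality. The conditions for inner semicontinuity in these works are only sufficient, and we know of no earlier characterization.

Our main result, Theorem~\ref{main}, replaces (H2) by an explicit condition that is sufficient without (H1), and necessary and sufficient under (H1). It also characterizes inner semicontinuity \textit{around} a point of the graph, with neither (H1) nor (H2). The remaining question for strictly convex $F$, inner semicontinuity at one point where (H1) fails, turns out to be NP-hard (Theorem~\ref{hard}). Theorem~\ref{poly} treats sets $F$ that need not be strictly convex.

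Section~\ref{sec2} collects the tools and formulates the problem. In Section~\ref{sec3}, we settle the case of one center. Section~\ref{sec4} contains the results on local solution mappings, and Section~\ref{sec5} contains the hardness theorem. Some closing comments are made in Section~\ref{sec6}.

We write $\|\cdot\|$ for the Euclidean norm, to which the term unit vector always refers, and $\mathbb B(c;r)$, $\mathbb B[c;r]$ for the open and closed Euclidean balls. The interior and boundary of a set $K$ are $\inte(K)$ and $\bd(K)$, and $\dist(z,K)$ is the Euclidean distance from $z$ to $K$. Finally, $\R_+=[0,\infty)$, and $[z,z']$ is the segment joining $z$ and $z'$.

\section{Auxiliary results and problem settings}\label{sec2}

\subsection{Auxiliary results}

Let $F\subset\R^n$ be compact and convex with $0\in\inte(F)$. Its Minkowski function and its polar set are
\[
\rho(w)=\rho_F(w)=\inf\{t\ge0\mid w\in tF\},\qquad
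F^\circ=\{y\mid\langle y,w\rangle\le1\ \ \forall w\in F\}.
\]
The function $\rho$ is the support function of $F^\circ$, so (see~\cite{Ro})
\[
\partial\rho(w)=\{y\in F^\circ\mid\langle y,w\rangle=\rho(w)\}.
\]
Thus $\partial\rho$ has a closed graph, $\partial\rho(0)=F^\circ$, and $\partial\rho(tw)=\partial\rho(w)$ for $t>0$. The union of the sets $\partial\rho(w)$ with $w\neq0$ is $\bd(F^\circ)$. The set $F$ is \textit{strictly convex} if $\bd(F)$ contains no nondegenerate segment.

\begin{lemma}\label{normal}
Let $F$ be strictly convex.
\begin{enumerate}[\rm(i)]
\item For each $y\in\bd(F^\circ)$ there is a unit vector $\nu(y)$ such that $y\in\partial\rho(w)$ if and only if $w\in\R_+\nu(y)$.
\item If $y_\ell\in\bd(F^\circ)$, $\|u\|=1$, and $\langle y_\ell,u\rangle\to\rho(u)$, then $\nu(y_\ell)\to u$.
\item If $w\ne0$ and $\rho(w+w')=\rho(w)+\rho(w')$, then $w'\in\R_+w$.
\end{enumerate}
\end{lemma}

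\begin{proof}
The set $\{w\in F\mid\langle y,w\rangle=1\}$ is a nonempty convex subset of $\bd(F)$, hence a singleton. This gives (i). Every cluster point $(y,w)$ of $(y_\ell,\nu(y_\ell))$ satisfies $y\in\partial\rho(w)\cap\partial\rho(u)$, so $w=u$ and (ii) follows. In (iii), any $y\in\partial\rho(w+w')$ belongs to $\partial\rho(w)\cap\partial\rho(w')$, and (i) applies.
\end{proof}

\begin{lemma}\label{sum}
If $n\ge2$ and $p\ge2$ is an integer, then every point of $\inte(pF^\circ)$ is a sum of $p$ points of $\bd(F^\circ)$.
\end{lemma}

\begin{proof}
Write the point as $pc$ with $c\in\inte(F^\circ)$. The function $r(w)=\max\{t\mid c+tw\in F^\circ\}$ is continuous on the unit sphere, which is connected. Hence the odd function $r(w)-r(-w)$ has a zero, and there is $h$ with $c\pm h\in\bd(F^\circ)$. This settles $p=2$. For $p\ge3$, we have
\[
pc=(c+h)+(p-1)\Big(c-\frac h{p-1}\Big),\qquad c-\frac h{p-1}\in\inte(F^\circ),
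\]
and induction completes the proof.
\end{proof}

\begin{Definition}
Let $G$ be a set-valued mapping between Euclidean spaces and let $(\bar a,\bar x)$ belong to its graph $\gph(G)$. We call $G$
\begin{enumerate}[(i)]
\item \textit{inner semicontinuous at} $(\bar a,\bar x)$ if $\dist(\bar x,G(a))\to0$ as $a\to\bar a$;
\item \textit{inner semicontinuous around} $(\bar a,\bar x)$ if it is inner semicontinuous at all points of $\gph(G)$ in some neighborhood of $(\bar a,\bar x)$;
\item \textit{lower semicontinuous} at $\bar a$ if it is inner semicontinuous at $(\bar a,x)$ for all $x\in G(\bar a)$;
\item \textit{upper semicontinuous} at $\bar a$ if every open set containing $G(\bar a)$ contains $G(a)$ for all $a$ near $\bar a$.
\end{enumerate}
\end{Definition}

\subsection{Generalized multi-source Weber problems}

Let $1\le k\le m$, $I=\{1,\dots,m\}$, and $J=\{1,\dots,k\}$. For data $a=(a^1,\dots,a^m)\in\R^{nm}$, the GMWP is
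\begin{equation}\label{P}
\min_{x=(x^1,\dots,x^k)\in\R^{nk}}\Big\{f(x,a)=\sum_{i\in I}\min_{j\in J}\rho(x^j-a^i)\Big\}.
\end{equation}
Its set of local solutions is denoted by $\Sl(a)$. Data points may coincide and are always counted with multiplicity. Centers may coincide as well. For $C\subset I$, put
\[
\phi_C(z,a)=\sum_{i\in C}\rho(z-a^i),\qquad M_C(a)=\operatorname*{argmin}_{z\in\R^n}\phi_C(z,a).
\]
In particular, $M_\emptyset(a)=\R^n$. The next lemma is standard; for (ii), see \cite{DM} and \cite[Theorem~3.1 and Proposition~3.2]{JKMR}.

\begin{lemma}\label{single}
Let $\emptyset\ne C\subset I$.
\begin{enumerate}[\rm(i)]
\item The mapping $M_C$ is upper semicontinuous with nonempty compact convex values. In particular, it is inner semicontinuous at $(\bar a,\bar z)$ if $M_C(\bar a)=\{\bar z\}$.
\item One has $z\in M_C(a)$ if and only if there are $y_i\in\partial\rho(z-a^i)$, $i\in C$, with $\sum_{i\in C}y_i=0$. Such vectors satisfy $y_i\in\partial\rho(z'-a^i)$ for all $z'\in M_C(a)$.
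\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi_C$ is continuous, convex in $z$, and coercive in $z$ locally uniformly in $a$. This gives (i). The first part of (ii) is the subdifferential sum rule. The second holds because, for $z'\in M_C(a)$, the inequality in
\[
\phi_C(z',a)\ge\sum_{i\in C}\langle y_i,z'-a^i\rangle=\sum_{i\in C}\langle y_i,z-a^i\rangle=\phi_C(z,a)
\]
must be an equality term by term.
\end{proof}

\begin{remark}\label{tests}
We will use two classical tests.
\begin{enumerate}[(i)]
\item Let $\rho=\|\cdot\|$. Suppose that exactly $r$ of the points $a^i$, $i\in C$, equal $z$, and let $R$ be the sum of the unit vectors pointing from $z$ to the others. The subdifferential of $\phi_C(\cdot,a)$ at $z$ is $\mathbb B[-R;r]$. So $z\in M_C(a)$ if and only if $\|R\|\le r$, and $M_C(a)=\{z\}$ if $\|R\|<r$.
\item Let $F=-F$ be strictly convex. If $C$ is split into pairs $\{i,i'\}$ whose segments $[a^i,a^{i'}]$ have a common point, then $M_C(a)$ is the intersection of these segments. This follows from the triangle inequality and Lemma~\ref{normal}(iii).
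\end{enumerate}
\end{remark}

\begin{Definition}\label{active}
Let $J_i(a,x)$ be the set of indices $j\in J$ minimizing $\rho(x^j-a^i)$. The \textit{attraction set} and the \textit{exclusive set} of the center $j$ are
\[
T_j(a,x)=\{i\mid j\in J_i(a,x)\},\qquad E_j(a,x)=\{i\mid J_i(a,x)=\{j\}\}.
\]
An \textit{active cluster} of $j$ at $(a,x)$ is a set $C$ with $E_j(a,x)\subset C\subset T_j(a,x)$.
\end{Definition}

Condition (H1) says that $E_j=T_j$ for all $j$, so that the attraction sets are the only active clusters. Let $\Sigma(a,x)$ be the set of maps $\sigma\colon I\to J$ with $\sigma(i)\in J_i(a,x)$ for all $i$. The active clusters of $j$ are exactly the sets $\sigma^{-1}(j)$ with $\sigma\in\Sigma(a,x)$. For any $\sigma\colon I\to J$, put
\[
f_\sigma(x,a)=\sum_{j\in J}\phi_{\sigma^{-1}(j)}(x^j,a)\ge f(x,a).
\]
Under (H1), part (ii) of the following lemma can be found in \cite[Section~3.2]{LNTV}.

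\begin{lemma}\label{local}
Let $(\bar a,\bar x)\in\R^{nm}\times\R^{nk}$.
\begin{enumerate}[\rm(i)]
\item There is $\delta>0$ such that, if $\|a-\bar a\|<\delta$ and $\|x-\bar x\|<\delta$, then $J_i(a,x)\subset J_i(\bar a,\bar x)$ for all $i$. For such $(a,x)$, each active cluster of $j$ at $(a,x)$ is an active cluster of $j$ at $(\bar a,\bar x)$, and
\begin{equation}\label{minrep}
f(x,a)=\min_{\sigma\in\Sigma(\bar a,\bar x)}f_\sigma(x,a).
\end{equation}
\item One has $\bar x\in\Sl(\bar a)$ if and only if $\bar x^j\in M_C(\bar a)$ for every $j$ and every active cluster $C$ of $j$ at $(\bar a,\bar x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the continuity of $\rho$. Let $\bar x\in\Sl(\bar a)$ and $\sigma\in\Sigma(\bar a,\bar x)$. Since $f_\sigma\ge f$ with equality at $(\bar x,\bar a)$, the point $\bar x$ is a local, hence global, minimizer of the convex function $f_\sigma(\cdot,\bar a)$. Conversely, if $\bar x$ minimizes all these functions, then $\bar x\in\Sl(\bar a)$ by \eqref{minrep}. As $f_\sigma$ is separable in $x^1,\dots,x^k$, we obtain (ii).
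\end{proof}

\section{Stability analysis of single-source solution mappings}\label{sec3}

In this section, $n\ge2$ and $F$ is strictly convex. A unit vector $u$ is a \textit{flat direction} of $C$ at $(a,z)\in\gph(M_C)$ if $z+tu\in M_C(a)$ for some $t>0$. The following lemma makes explicit what the usual uniqueness argument \cite[Proposition~3.5]{JKMR} yields.

\begin{lemma}\label{flat}
Let $C\ne\emptyset$, and let $z$ and $z'=z+tu$ belong to $M_C(a)$, where $t>0$ and $\|u\|=1$. Then $C$ is the disjoint union of
\[
P=\{i\in C\mid a^i\in z-\R_+u\}\quad\text{and}\quad Q=\{i\in C\mid a^i\in z'+\R_+u\},
\]
and the numbers $p=|P|$, $q=|Q|$ satisfy
\begin{equation}\label{bal}
0\in p\,\partial\rho(u)+q\,\partial\rho(-u).
\end{equation}
In particular, $p\rho(u)=q\rho(-u)$ and $p,q\ge1$.
\end{lemma}

\begin{proof}
Take $y_i\in\partial\rho(z-a^i)\cap\partial\rho(z'-a^i)$ with zero sum. Since $z\neq z'$, we have $y_i\in\bd(F^\circ)$. Both $z-a^i$ and $z'-a^i$ lie in $\R_+\nu(y_i)$ and they differ by $tu$. Hence either $\nu(y_i)=u$ and $i\in P$, or $\nu(y_i)=-u$ and $i\in Q$. The convexity of subdifferentials gives \eqref{bal}, and taking the inner product with $u$ gives the last assertion.
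\end{proof}

\begin{Definition}\label{regular}
The set $C$ is \textit{regular} at $(a,z)\in\gph(M_C)$ if $C=\emptyset$, or if every flat direction $u$ of $C$ at $(a,z)$ satisfies
\begin{enumerate}[leftmargin=3.2em]
\item[(R1)] exactly one index $i\in C$ has $a^i\in z-\R_+u$;
\item[(R2)] $\rho(w)\ge(|C|-1)\rho(-w)$ for all $w$ in a neighborhood of $u$.
\end{enumerate}
\end{Definition}

If $M_C(a)=\{z\}$, in particular if the points indexed by $C$ are not collinear, then there is no flat direction and $C$ is regular.

\begin{theorem}\label{one}
The mapping $M_C$ is inner semicontinuous at $(\bar a,\bar z)\in\gph(M_C)$ if and only if $C$ is regular at $(\bar a,\bar z)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{single}(i), we may assume that $C\neq\emptyset$ and that a flat direction exists.

\textit{Necessity.} Let $u$ be a flat direction violating (R1) or (R2), and take $P,Q,p,q$ from Lemma~\ref{flat}. Let $\hat z$ be the point nearest to $\bar z$ among the $\bar a^i$, $i\in Q$. Then $\hat z\ne\bar z$. It suffices to construct $a_\ell\to\bar a$ with $M_C(a_\ell)=\{\hat z\}$ for large $\ell$. We first choose the subgradients and then fit the data to them.

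\begin{claim}
There are points $s_\ell\in\inte(-qF^\circ)$, each a sum of $p$ points of $\bd(F^\circ)$, such that $\langle s_\ell,u\rangle\to p\rho(u)=q\rho(-u)$.
\end{claim}

By \eqref{bal}, there is $s\in p\,\partial\rho(u)$ with $-s\in q\,\partial\rho(-u)$. The points $s'_\ell=(1-1/\ell)s$ lie in $\inte(pF^\circ)\cap\inte(-qF^\circ)$, and $\langle s'_\ell,u\rangle\to p\rho(u)$. If $p\ge2$, Lemma~\ref{sum} allows us to take $s_\ell=s'_\ell$.

If $p=1$, then (R2) fails, so there are $w_\ell\to u$ with $\rho(w_\ell)<q\rho(-w_\ell)$. Choose $s''_\ell\in-q\,\partial\rho(-w_\ell)\subset-qF^\circ$. Then
\[
\langle s''_\ell,w_\ell\rangle=q\rho(-w_\ell)>\rho(w_\ell).
\]
Thus $s''_\ell\notin F^\circ$ and, since $(s''_\ell)$ is bounded, $\langle s''_\ell,u\rangle\to q\rho(-u)$. The segment $[s'_\ell,s''_\ell]$ meets $\bd(F^\circ)$ at a point $s_\ell\ne s''_\ell$. This point lies in $\inte(-qF^\circ)$ because $s'_\ell$ does, and Claim~1 follows.

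\smallskip
Write $s_\ell=\sum_{i\in P}y_{i,\ell}$ with $y_{i,\ell}\in\bd(F^\circ)$. The $p$ numbers $\langle y_{i,\ell},u\rangle$ are at most $\rho(u)$ and their sum tends to $p\rho(u)$. So each tends to $\rho(u)$, and Lemma~\ref{normal}(ii) gives $\nu(y_{i,\ell})\to u$ for $i\in P$. If $q\ge2$, use Lemma~\ref{sum} to write $-s_\ell=\sum_{i\in Q}y_{i,\ell}$ with $y_{i,\ell}\in\bd(F^\circ)$. In the same way, $\nu(y_{i,\ell})\to-u$ for $i\in Q$. If $Q=\{i\}$, put $y_{i,\ell}=-s_\ell\in\inte(F^\circ)$ and note that $\bar a^i=\hat z$. Define
\[
a^i_\ell=\begin{cases}
\hat z-\|\hat z-\bar a^i\|\,\nu(y_{i,\ell})&\text{if }i\in C\text{ and }\bar a^i\ne\hat z,\\
\bar a^i&\text{otherwise}.
\end{cases}
\]
Then $a_\ell\to\bar a$.

\begin{claim}
For all large $\ell$, one has $M_C(a_\ell)=\{\hat z\}$.
\end{claim}

The vectors $y_{i,\ell}\in\partial\rho(\hat z-a_\ell^i)$, $i\in C$, have zero sum, so $\hat z\in M_C(a_\ell)$. Suppose that $z'\in M_C(a_\ell)$ and $z'\ne\hat z$. By Lemma~\ref{single}(ii), $y_{i,\ell}\in\partial\rho(z'-a^i_\ell)$ for $i\in C$. If $Q=\{i\}$, this is impossible, since $y_{i,\ell}\in\inte(F^\circ)$ and $z'\ne a^i_\ell$. If $q\ge2$, then $z'-\hat z\in\R\nu(y_{i,\ell})$ for every $i\in Q$. For large $\ell$, these unit vectors are all close to $-u$, so they equal one vector $w$. Then $-s_\ell/q\in\partial\rho(w)\subset\bd(F^\circ)$, contrary to Claim~1. This proves Claim~2 and the necessity.

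\smallskip
\textit{Sufficiency.} Let $C$ be regular and let $u$ be a flat direction. By (R1), $P=\{i_0\}$ for some $i_0$. Hence $q=|C|-1$ and $\rho(u)=q\rho(-u)$.

\begin{claim}
For all $a$ near $\bar a$, one has $a^{i_0}\in M_C(a)$.
\end{claim}

Otherwise there are $a_\ell\to\bar a$, unit vectors $d_\ell$, and $t_\ell>0$ such that $\phi_C(a_\ell^{i_0}+t_\ell d_\ell,a_\ell)<\phi_C(a_\ell^{i_0},a_\ell)$. With $v_{i,\ell}=a_\ell^{i_0}-a_\ell^i$, this reads
\[
t_\ell\rho(d_\ell)+\sum_{i\in Q}\big(\rho(v_{i,\ell}+t_\ell d_\ell)-\rho(v_{i,\ell})\big)<0.
\]
Choose $y_\ell\in-\sum_{i\in Q}\partial\rho(v_{i,\ell})\subset-qF^\circ$. The subgradient inequality gives
\begin{equation}\label{desc}
\rho(d_\ell)<\langle y_\ell,d_\ell\rangle\le q\rho(-d_\ell).
\end{equation}
Pass to a subsequence with $d_\ell\to d$ and $y_\ell\to y$. Each $v_{i,\ell}$ tends to a positive multiple of $-u$, so $y\in-q\,\partial\rho(-u)$. By (R2),
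\[
\langle y,w\rangle\le q\rho(-w)\le\rho(w)\quad\text{for all $w$ near $u$},
\]
with equalities at $w=u$. Thus $u$ minimizes the convex function $\rho-\langle y,\cdot\rangle$, that is, $y\in\partial\rho(u)\subset F^\circ$. From \eqref{desc} we get $\rho(d)\le\langle y,d\rangle$, so also $y\in\partial\rho(d)$. Lemma~\ref{normal}(i) forces $d=u$. Now \eqref{desc} contradicts (R2), and Claim~3 is proved.

\smallskip
If $\bar z=\bar a^{i_0}$, Claim~3 gives inner semicontinuity. Otherwise $-u$ is also a flat direction, because $\bar a^{i_0}\in M_C(\bar a)$. Condition (R1) for $-u$ yields $Q=\{i_1\}$ for some $i_1$. Applying Claim~3 to $u$ and to $-u$, we find $[a^{i_0},a^{i_1}]\subset M_C(a)$ for all $a$ near $\bar a$. Since $\bar z\in[\bar a^{i_0},\bar a^{i_1}]$, the proof is complete.
\end{proof}

Claim~3 is a local counterpart of the majority theorems for asymmetric distances, which use a global bound on the ratio of $\rho(w)$ and $\rho(-w)$; see \cite{Pl} and \cite[Remark~3.1]{JKMR}. The next example shows that a segment of solutions can contain exactly one stable point.

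\begin{example}
Define $\rho(r\cos\theta,r\sin\theta)=rh(\theta)$ for $r\geq0$, where
\[
h=1+g,\qquad g(\theta)=\tfrac1{12}(5\cos\theta-\cos3\theta).
\]
Since $h>0$ and $h+h''=1+\frac23\cos3\theta>0$, this is the Minkowski function of a strictly convex set in $\R^2$. Let $u=(1,0)$ and $\bar a=(0,u,2u)$. We have $\nabla\rho(u)=\frac43u$ and $\nabla\rho(-u)=-\frac23u$, so Lemmas~\ref{single} and~\ref{flat} give $M_I(\bar a)=[0,u]$. At $z=0$ the only flat direction is $u$, and (R1) holds. Condition (R2) means that $g\ge\frac13$ near $\theta=0$, which is true because $g(0)=\frac13$, $g'(0)=0$, and $g''(0)>0$. At every other point of $[0,u]$, the flat direction $-u$ violates (R1). Hence $M_I$ is inner semicontinuous at $(\bar a,z)$ only for $z=0$.
\end{example}

\section{Stability analysis of local solution mappings}\label{sec4}

We begin with a reduction to the single-source mappings that is valid for every $F$. It does not require the local solution to be strict.

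\begin{proposition}\label{reduce}
Let $(\bar a,\bar x)\in\gph(\Sl)$, let $\delta$ be as in Lemma~{\rm\ref{local}}, and put
\[
\Delta(a)=\sum_{j\in J}\max_C\,\dist\big(\bar x^j,M_C(a)\big),
\]
where $C$ runs through the active clusters of $j$ at $(\bar a,\bar x)$.
\begin{enumerate}[\rm(i)]
\item If $\|a-\bar a\|<\delta$ and $\Delta(a)<\delta$, then $\dist(\bar x,\Sl(a))\le\Delta(a)$.
\item If $\Sl$ is inner semicontinuous at $(\bar a,\bar x)$ and $E_j(\bar a,\bar x)=T_j(\bar a,\bar x)=C$, then $M_C$ is inner semicontinuous at $(\bar a,\bar x^j)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $\sigma\in\Sigma(\bar a,\bar x)$ for which the minimum value of $f_\sigma(\cdot,a)$ is smallest. Let $x^j$ be the point of $M_{\sigma^{-1}(j)}(a)$ nearest to $\bar x^j$. Then $x$ minimizes $f_\sigma(\cdot,a)$ and $\|x-\bar x\|\le\Delta(a)<\delta$. For all $x'\in\mathbb B(\bar x;\delta)$, formula \eqref{minrep} gives
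\[
f(x',a)=\min_{\tau\in\Sigma(\bar a,\bar x)}f_\tau(x',a)\ge f_\sigma(x,a)\ge f(x,a).
\]
Hence $x\in\Sl(a)$.

(ii) By Lemma~\ref{local}, every $(a,x)\in\gph(\Sl)$ near $(\bar a,\bar x)$ satisfies $x^j\in M_C(a)$.
\end{proof}

Regularity can be lost under small perturbations, for instance when coinciding data points separate. To describe stability around a point, we need a second notion.

\begin{Definition}\label{critical}
A nonempty set $C\subset I$ is \textit{critical} at $(a,z)$ if there are a unit vector $u$ and a partition $C=P\cup Q$, with $p=|P|$ and $q=|Q|$, such that
\begin{enumerate}[leftmargin=3.2em]
\item[(C1)] $a^i\in z-\R_+u$ for $i\in P$, and $a^i\in z+\R_+u$ for $i\in Q$;
\item[(C2)] $0\in p\,\partial\rho(u)+q\,\partial\rho(-u)$;
\item[(C3)] $|C|\ge3$, or every neighborhood of $u$ contains a vector $w$ with $\rho(w)\ne\rho(-w)$.
\end{enumerate}
\end{Definition}

We can now state the main result. An active cluster of $j$ at $(\bar a,\bar x)$ is called regular or critical if it is so at $(\bar a,\bar x^j)$.

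\begin{theorem}\label{main}
Let $n\ge2$, let $F$ be strictly convex, and let $(\bar a,\bar x)\in\gph(\Sl)$.
\begin{enumerate}[\rm(a)]
\item If all active clusters at $(\bar a,\bar x)$ are regular, then $\Sl$ is inner semicontinuous at $(\bar a,\bar x)$.
\item If $\Sl$ is inner semicontinuous at $(\bar a,\bar x)$, then every attraction set that is disjoint from the other attraction sets is regular. Thus, under {\rm(H1)}, $\Sl$ is inner semicontinuous at $(\bar a,\bar x)$ if and only if all attraction sets are regular.
\item $\Sl$ is inner semicontinuous around $(\bar a,\bar x)$ if and only if no active cluster at $(\bar a,\bar x)$ is critical.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the assumption of (a), Theorem~\ref{one} gives $\Delta(a)\to0$ as $a\to\bar a$, and Proposition~\ref{reduce}(i) applies. Part (b) follows from Proposition~\ref{reduce}(ii) and Theorem~\ref{one}.

For (c), we make two observations. First, a set $C$ that is not regular at $(a,z)\in\gph(M_C)$ is critical there. Indeed, take a flat direction $u$ violating (R1) or (R2). Lemma~\ref{flat} gives (C1) and (C2). If (C3) failed, we would have $p=q=1$ and $\rho(w)=\rho(-w)$ near $u$, so both (R1) and (R2) would hold. Second, the set of pairs $(a,z)$ at which $C$ is critical is closed. Along a convergent sequence of such pairs we may assume that $P$ and $Q$ are fixed and that the unit vectors converge, and each of (C1)--(C3) passes to the limit.

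Suppose that no active cluster at $(\bar a,\bar x)$ is critical. By the second observation and Lemma~\ref{local}(i), the same holds at all nearby $(a,x)\in\gph(\Sl)$. By the first observation and (a), $\Sl$ is inner semicontinuous at these points.

Conversely, suppose that an active cluster $C$ of some $j$ is critical, with $u,P,Q$ as in Definition~\ref{critical}. Put $z=\bar x^j$ and $K=\{l\in J\mid\bar x^l=z\}$. We find points of $\gph(\Sl)$ arbitrarily close to $(\bar a,\bar x)$ at which inner semicontinuity fails.

\textbf{Case 1: $K=\{j\}$.} Choose $\sigma\in\Sigma(\bar a,\bar x)$ with $\sigma^{-1}(j)=C$. For small $t\in(0,1)$, define
\[
a_t^i=\begin{cases}
z-tu&\text{if }i\in P\text{ and }\bar a^i=z,\\
z+tu&\text{if }i\in Q\text{ and }\bar a^i=z,\\
\bar a^i+t(\bar x^{\sigma(i)}-\bar a^i)&\text{otherwise}.
\end{cases}
\]
We assert that
\begin{equation}\label{break}
J_i(a_t,\bar x)=\{l\in J\mid\bar x^l=\bar x^{\sigma(i)}\}\quad\text{for all }i\in I.
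\end{equation}
For the first two kinds of indices, $J_i(\bar a,\bar x)=\{j\}$ and Lemma~\ref{local}(i) applies. For the third kind, put $w=\bar x^{\sigma(i)}-\bar a^i$. The case $w=0$ is clear. If $w\neq0$, then for every $l$,
\[
\rho(\bar x^l-a^i_t)\ge\rho(\bar x^l-\bar a^i)-t\rho(w)\ge(1-t)\rho(w)=\rho(\bar x^{\sigma(i)}-a_t^i).
\]
If equality holds throughout, Lemma~\ref{normal}(iii) gives $\bar x^l-a_t^i\in\R_+w$. Then $\bar x^l-a_t^i=(1-t)w$, that is, $\bar x^l=\bar x^{\sigma(i)}$. This proves \eqref{break}. In particular, $E_j(a_t,\bar x)=T_j(a_t,\bar x)=C$.

Let $C'$ be an active cluster of $l\ne j$ at $(a_t,\bar x)$. By Lemma~\ref{local}, $\bar x^l\in M_{C'}(\bar a)$. By \eqref{break}, $\bar x^l-a^i_t=(1-t)(\bar x^l-\bar a^i)$ for $i\in C'$, so Lemma~\ref{single}(ii) gives $\bar x^l\in M_{C'}(a_t)$. The points $a_t^i$, $i\in C$, satisfy (C1) and differ from $z$. Hence (C2) gives $z+ru\in M_C(a_t)$ whenever $|r|$ is small. It follows that $\bar x\in\Sl(a_t)$, and that $u$ and $-u$ are flat directions of $C$ at $(a_t,z)$.

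If $C$ were regular there, (R1) for $\pm u$ would give $p=q=1$, and (R2) for $\pm u$ would give $\rho(w)=\rho(-w)$ near $u$. This contradicts (C3). By (b), $\Sl$ is not inner semicontinuous at $(a_t,\bar x)$.

\textbf{Case 2: $|K|\ge2$.} Put $T=T_j(\bar a,\bar x)$. Since $E_j(\bar a,\bar x)=\emptyset$, each singleton in $T$ is an active cluster of $j$. Lemma~\ref{local}(ii) then gives $\bar a^i=z$ for all $i\in T$. Translate the centers indexed by $K\setminus\{j\}$ and the data points indexed by $T\setminus C$ by the same small nonzero vector, and call the result $(a',x')$. The centers outside $K$ keep their active clusters, whose points have not moved. The centers in $K$ attract only points at distance zero. Hence $x'\in\Sl(a')$. Moreover, $C$ is a critical active cluster of $j$ at $(a',x')$, and no other center is located at $z$. Applying Case~1 to $(a',x')$ completes the proof.
\end{proof}

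For norms, the criteria do not depend on the norm.

\begin{corollary}\label{norms}
In the setting of Theorem~{\rm\ref{main}}, assume that $F=-F$.
\begin{enumerate}[\rm(a)]
\item Under {\rm(H1)}, inner semicontinuity at $(\bar a,\bar x)$ fails if and only if some attraction set consists of $2p\ge4$ collinear points whose two middle points are distinct.
\item Inner semicontinuity around $(\bar a,\bar x)$ fails if and only if some active cluster consists of $2p\ge4$ collinear points.
\end{enumerate}
In particular, $\Sl$ is lower semicontinuous at every $\bar a$ without four collinear points.
\end{corollary}

\begin{proof}
For a norm, \eqref{bal} is equivalent to $p=q$, and (C3) means $|C|\ge3$. So a critical cluster consists of $2p\ge4$ collinear points. If a cluster is not regular, then it is critical and, by Lemma~\ref{flat}, its middle points are distinct.

Conversely, let an active cluster $C$ of $j$ consist of points $b_1,\dots,b_{2p}$, $p\ge2$, listed in order along a line. Pairing $b_i$ with $b_{2p+1-i}$ in Remark~\ref{tests}(ii), we get $\bar x^j\in M_C(\bar a)=[b_p,b_{p+1}]$. Thus $C$ is critical. If $b_p\ne b_{p+1}$, there is a flat direction, and it violates (R1) because $p\ge2$. Now apply Theorem~\ref{main}.
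\end{proof}

\begin{remark}
Under (H1) and (H2), no nonempty active cluster has a flat direction. So \cite[Theorem~5.7]{HLNY} is a special case of Theorem~\ref{main}(a). The proof in \cite{HLNY} passes through strict local optimality, which is not available when some center attracts no point; the argument above includes that case. At a strict local solution, $M_C(\bar a)=\{\bar x^j\}$ for every active cluster $C$ of $j$, because $f\le f_\sigma$. Hence Proposition~\ref{reduce}(i) also contains \cite[Theorem~5.2]{HLNY}.
\end{remark}

One cannot simply delete (H1) from \cite[Theorem~5.7]{HLNY}. The next example shows why active clusters have to replace attraction sets.

\begin{example}\label{exties}
Consider the Euclidean plane with $k=2$, $m=8$, $\bar x^1=(0,0)$, and $\bar x^2=(1,1)$. The data are two copies of $(0,0)$, three copies of $(1,1)$, and the points $(\frac12,0)$, $(1,0)$, $(-3,4)$. The last two are attracted by both centers, and (H2) holds. For all active clusters, Remark~\ref{tests}(i) applies with $\|R\|\le2\le r$, so $\bar x\in\Sl(\bar a)$.

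Move one copy of $(0,0)$ to $-\varepsilon(4,3)$, and suppose that $x$ is a local solution close to $\bar x$. Then $x^2=\bar x^2$, since $\|R\|\le2<3$. Let $C$ be the active cluster of the first center at $(\bar a,\bar x)$ that contains $(1,0)$ but not $(-3,4)$. By Remark~\ref{tests}(ii), its only minimizer is now $(\frac12,0)$, so $C$ cannot be active at $x$. For the other three clusters, at the origin we have $r=1$, while $R$ is $\frac15(1,-3)$, $\frac15(-2,1)$, or $\frac15(3,1)$. Hence $x^1=\bar x^1$. But then $C$ is active at $x$, a contradiction. So $\Sl$ is not inner semicontinuous at $(\bar a,\bar x)$.
\end{example}

We now drop strict convexity. Part (b) below includes the case $n=1$.

\begin{theorem}\label{poly}
Let $F\subset\R^n$ be any compact convex set with $0\in\inte(F)$.
\begin{enumerate}[\rm(a)]
\item $\Sl$ is lower semicontinuous at every point of a dense $G_\delta$ subset of $\R^{nm}$.
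\item If $F$ is a polytope, there is $L=L(F,m,k)$ such that, for each $(\bar a,\bar x)\in\gph(\Sl)$,
\[
\dist(\bar x,\Sl(a))\le L\|a-\bar a\|\quad\text{for all $a$ near $\bar a$}.
\]
\item Let $F=-F$, $m\ge4$, and $k\ge2$. Then $\Sl$ is lower semicontinuous on all of $\R^{nm}$ if and only if $F$ is a polytope.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Fort's theorem \cite{Fo}, an upper semicontinuous mapping with nonempty compact values between Euclidean spaces is lower semicontinuous on a dense $G_\delta$ set. Intersect these sets for the finitely many mappings $M_C$, $C\neq\emptyset$, and apply Proposition~\ref{reduce}(i).

(b) Write $\rho=\max_{y\in Y}\langle y,\cdot\rangle$ with $Y$ finite. For $C\ne\emptyset$, the function $v_C(a)=\min_z\phi_C(z,a)$ is Lipschitz, and $M_C(a)$ is the solution set of the finite system
\[
\Big\langle\sum_{i\in C}y_i,z\Big\rangle\le v_C(a)+\sum_{i\in C}\langle y_i,a^i\rangle,\qquad(y_i)_{i\in C}\in Y^C.
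\]
Hoffman's theorem \cite{Ho} bounds the distance from a point to the solution set of a consistent linear system by the largest violation, times a constant depending only on the coefficient matrix. Here the matrix is fixed and the right-hand side is Lipschitz in $a$. Thus $\Delta(a)\le L\|a-\bar a\|$, and Proposition~\ref{reduce}(i) applies.

(c) In view of (b), assume that $F$ is not a polytope. Then it has pairwise distinct extreme points $u_\ell$ converging to some $u\in\bd(F)$. For large $\ell$, the vectors $u_\ell$ and $u_{\ell+1}$ are linearly independent. For any extreme point $e$ of $F$,
\[
\rho(e+z)+\rho(e-z)\ge2,\quad\text{with equality if and only if }z\in[-e,e].
\]
Indeed, equality with $z\ne\pm e$ represents $e$ as a proper convex combination of the points $(e\pm z)/\rho(e\pm z)\in F$, which must then both equal $e$.

Let $C=\{1,2,3,4\}$. It follows that the data $(u_\ell,-u_\ell,u_{\ell+1},-u_{\ell+1})$ have the unique minimizer $0$. They converge to $(u,-u,u,-u)$, for which $u$ is a minimizer. Take the latter as $\bar a^1,\dots,\bar a^4$, put $\bar x^1=u$, and place all other data points and centers at one point $h$ with $\rho(h)>3$. Then $\bar x\in\Sl(\bar a)$ and $E_1=T_1=C$, while $M_C$ is not inner semicontinuous at $(\bar a,u)$. Proposition~\ref{reduce}(ii) completes the proof.
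\end{proof}

\begin{remark}
Symmetry is needed in (c). Let $n\geq2$ and $\rho(w)=\|w\|+\langle c,w\rangle$, where $\|c\|\in(0,1)$ is irrational. Then $F$ is an ellipsoid. Condition \eqref{bal} would give $\|c\|=|p-q|/(p+q)$, so no cluster is ever critical. By Theorem~\ref{main}, $\Sl$ is lower semicontinuous everywhere for all $m$ and $k$.
\end{remark}

\section{Complexity of stability for overlapping attraction sets}\label{sec5}

For a strictly convex norm, inner semicontinuity around a local solution can be tested in polynomial time from rational data and the sets $E_j$, $T_j$. Consider each line through two data points (any one line containing the data, if they all coincide). By Corollary~\ref{norms}(b), one only has to check whether the line contains the points of $E_j$, and whether some even integer $2p\ge4$ lies between $|E_j|$ and the number of points of $T_j$ on it. Under (H1), the test at a single point is just as easy. Without (H1), a small move of one center can change the clusters of its neighbors, and no efficient test exists unless $\mathrm P=\mathrm{NP}$.

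\begin{theorem}\label{hard}
Let $\rho$ be the Euclidean norm on $\R^5$. Given $m$, $k$, and a point $(\bar a,\bar x)\in\gph(\Sl)$ with rational coordinates, it is NP-hard to decide whether $\Sl$ is inner semicontinuous at $(\bar a,\bar x)$.
\end{theorem}

\begin{proof}
We reduce from satisfiability with at most three literals per clause, which is NP-complete \cite{Ka}. After adding the clauses $v\vee\neg v$, we may assume that every literal occurs.

\textbf{Step 1: the instance.} Choose distinct rational points $\xi_v\in\R^2$ with $\|\xi_v\|^2=8$ for the variables $v$, and distinct rational points $\eta_c\in\R^2$ with $\|\eta_c\|=4$ for the clauses $c$. In complex notation, it suffices to multiply the numbers $(N+\mathrm i)/(N-\mathrm i)$, $N=1,2,\dots$, by $2+2\mathrm i$ and by $4$. To the literals $v$ and $\neg v$ assign the points $b_v=(\xi_v,1)$ and $b_{\neg v}=(\xi_v,-1)$ of $\R^3$, which have norm $3$. For each occurrence $o=(\lambda,c)$ of a literal $\lambda$ in a clause $c$, define the unit-speed segment
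\[
\gamma_o(s)=\Big(\big(1-\tfrac s5\big)b_\lambda,\ \tfrac s5\eta_c\Big)\in\R^3\times\R^2,\qquad0\le s\le5.
\]
There is one center for each variable, two for each occurrence (a \textit{gate} and a \textit{relay}), and one for each clause. The table lists their positions and the data points. Each shared point is a single data point.
\begin{center}\small
\begin{tabular}{llll}
\hline
center&position $z$&exclusive points&shared points\\
\hline
variable $v$&$\frac12(b_v+b_{\neg v},0)$&$z$&$(b_v,0)$, $(b_{\neg v},0)$\\[2pt]
gate $o$&$\gamma_o(1)$&$z$, $z$, $\gamma_o(\frac12)$&$\gamma_o(0)$, $\gamma_o(2)$\\[2pt]
relay $o$&$\gamma_o(3)$&$z$&$\gamma_o(2)$, $\gamma_o(4)$\\[2pt]
clause $c$&$(0,\eta_c)$&$z$, $z$, $\frac54z$, $\frac54z$&$\gamma_{(\lambda,c)}(4)$, $\lambda\in c$\\[2pt]
\hline
\end{tabular}
\end{center}
This defines $(\bar a,\bar x)$ in polynomial time.

We check that the nearest centers of each data point are those shown. For $o=(\lambda,c)$ and $o'=(\lambda',c')$, the reverse triangle inequality in $\R^3$ and in $\R^2$ gives
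\[
\|\gamma_o(s)-\gamma_{o'}(t)\|^2\ge\tfrac9{25}(s-t)^2+\tfrac{16}{25}(s-t)^2=(s-t)^2.
\]
Equality holds exactly when both of the following are true: $\lambda=\lambda'$ or $5\in\{s,t\}$; and $c=c'$ or $0\in\{s,t\}$. This identifies the nearest gates, relays, and clause centers of $\gamma_o(s)$ for $s=0,\frac12,2,4$. They are at distance $1,\frac12,1,1$, respectively. The point $\gamma_o(0)$ is at distance $1$ from the center of its own variable and farther from the other variable centers. Variable centers have their last three coordinates equal to zero, so they are at distance at least $\frac9{10}$ from $\gamma_o(\frac12)$, and at least $\frac85$ from $\gamma_o(2)$ and $\gamma_o(4)$. The last two coordinates show that the only nearest center of $(0,\frac54\eta_c)$ is $(0,\eta_c)$. The remaining data points lie at centers, and the centers are distinct.

\textbf{Step 2: local optimality.} We use Remark~\ref{tests}(i). For an active cluster of a variable center or a relay, $r=1$ and $\|R\|\le1$.

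For a gate, put $e=\gamma_o(0)-\gamma_o(1)$. Then $r=2$ and $R\in\{0,e,2e\}$. The value $2e$ occurs only for the cluster that contains $\gamma_o(0)$ but not $\gamma_o(2)$. Call this cluster \textit{bad}.

For a clause center, put $e=(0,\eta_c/4)$. The unit vectors toward its shared points have inner product $-\frac45$ with $e$. If a cluster contains $\beta\le3$ shared points, then $r=2$ and
\[
\|R\|^2\le4-\tfrac{16}5\beta+\beta^2\le4,
\]
where the last inequality is strict for $\beta\ge1$. Call the cluster with $\beta=0$ bad.

Hence $\bar x\in\Sl(\bar a)$. Moreover, a gate or a clause center is the unique minimizer for each of its active clusters that is not bad.

\textbf{Step 3: satisfiability implies inner semicontinuity.} Fix a satisfying assignment and a small $t>0$. Move each variable center a distance $t$ toward the point $(b_\lambda,0)$ of its true literal $\lambda$. Move the relay of $o=(\lambda,c)$ to $\gamma_o(3-t)$ if $\lambda$ is true, and to $\gamma_o(3+t)$ otherwise. Call the result $x_t$.

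At $(\bar a,x_t)$, each moved center has a single active cluster. It consists of two points, and the center lies between them. The gate of a true literal attracts neither of its shared points. The gate of a false literal has $\gamma_o(2)$ as an exclusive point. Each clause center has an exclusive point $\gamma_o(4)$ coming from a true literal. So no bad cluster is active. Therefore $x_t\in\Sl(\bar a)$ and all active clusters are regular, and Theorem~\ref{main}(a) gives inner semicontinuity at $(\bar a,x_t)$. Consequently,
\[
\limsup_{a\to\bar a}\dist(\bar x,\Sl(a))\le\|\bar x-x_t\|.
\]
Letting $t\downarrow0$ gives inner semicontinuity at $(\bar a,\bar x)$.

\textbf{Step 4: inner semicontinuity implies satisfiability.} Take $\delta\le\frac12$ as in Lemma~\ref{local}. At each gate and each clause center $z$, choose a unit vector $w$ making an angle of $150^\circ$ with the vector $e$ of Step~2, and move one of the two data points at $z$ to $z+\varepsilon w$. Call the new data $a$. For small $\varepsilon>0$, we have $\|a-\bar a\|<\delta$ and there is $x\in\Sl(a)$ with $\|x-\bar x\|<\delta$.

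A bad cluster now consists of $z$, $z+e$, $z+\varepsilon w$, and $z+\alpha e$, where $\alpha\in\{\frac12,1\}$. The segments $[z,z+e]$ and $[z+\varepsilon w,z+\alpha e]$ meet only at $z+\alpha e$, which is thus the only minimizer. Since $\alpha\ge\delta$, no bad cluster is active at $(a,x)$.

For the other three clusters of a gate, at its old position $z$ we have $r=1$ and $R\in\{w,w+e\}$, so $\|R\|\le1$. These clusters are not collinear, so $z$ is their only minimizer. Hence no gate has moved.

Call a literal $\lambda$ \textit{selected} if, in $x$, the center of its variable is at distance less than $1$ from $(b_\lambda,0)$. Since $\|b_v-b_{\neg v}\|=2$, opposite literals are not both selected. It remains to find a selected literal in each clause $c$.

The bad cluster of $c$ is not active, so some $\gamma_o(4)$, $o=(\lambda,c)$, is an exclusive point of the clause center at $(a,x)$. Suppose that $\gamma_o(2)$ were an exclusive point of the gate $o$. The relay $o$ would then attract only $\gamma_o(3)$ and would be located there. It would be as close to $\gamma_o(2)$ as the gate is, a contradiction. So $\gamma_o(2)$ is not exclusive to the gate. As the bad cluster of the gate is not active, the gate does not attract $\gamma_o(0)=(b_\lambda,0)$. A nearest center of $(b_\lambda,0)$ is therefore at distance less than $1$. It is not a gate, because no gate has moved. By Lemma~\ref{local}(i), it is the center of the variable of $\lambda$. Thus $\lambda$ is selected, and the formula is satisfiable.
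\end{proof}

\begin{remark}
The bad clusters above are active at $(\bar a,\bar x)$ and are not regular. So every satisfiable formula shows that the converse of Theorem~\ref{main}(a) fails without (H1).
\end{remark}

\section{Conclusions}\label{sec6}

For strictly convex Minkowski functions, we have characterized inner semicontinuity of the local solution mapping around every point of its graph, and at every point with disjoint attraction sets. At a single point with overlapping attraction sets, our condition is only sufficient, and the exact question is NP-hard in dimension five. We do not know whether it is already NP-hard in the plane. An explicit pointwise criterion for sets $F$ that are neither strictly convex nor polyhedral also remains to be found; under (H1), Proposition~\ref{reduce} reduces this to the case of one center.

\end{document}
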